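\documentclass[final,1p]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Damped Stochastic Gradient Descent for Strongly Monotone Semilinear Elliptic Equations with Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An elliptic equation with random coefficients can be solved by applying stochastic gradient descent to its expected energy over a polynomial chaos space. Wang and Knap bounded the excess energy after $n$ steps by $\mathcal{O}(1/n)$, with a constant that depends on the discretization. We propose a variant whose output is a randomly selected iterate multiplied by an explicit scalar function of the random input. For uniformly strongly monotone semilinear problems with bounded data and at most critical growth, its expected energy exceeds the Galerkin minimum by at most $4\Theta(N+1)/(n+1)$. Here $N+1$ is the number of chaos functions, and the explicit constant $\Theta$ does not depend on the mesh, the basis or the law of the input. For linear problems, no method using $n$ independent samples improves this worst-case constant by more than an absolute factor, for any orthonormal chaos basis of an atomless law. If the output must be a Hermite expansion of degree $p$ and the contrast is at least three, the constant necessarily grows exponentially in $p$. We also prove a high-probability bound for a combination of several runs, and bounds in expectation for log-normal coefficients with monotone nonlinearities.
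\end{abstract}

\end{frontmatter}

\section{Introduction}
The permeability of a rock and the stiffness of a composite are seldom known point by point. They are therefore described by random fields, and this randomness has to be carried through the governing equations. A standard example is
\begin{equation}\label{eqn:PDE}
-\nabla\cdot(\kappa(x,\Y)\nabla u)+f(x,u,\Y)=0\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
\end{equation}
where $\Y$ collects the random inputs.

Monte Carlo and collocation methods solve~\eqref{eqn:PDE} for many values of $\Y$, while stochastic Galerkin methods solve one large coupled system~\cite{GWZ}. Wang and Knap~\cite{WK} proposed a cheaper kind of step. They expand $u$ in $M$ spatial functions and $N+1$ polynomial chaos (PC) functions, write the expected energy as a function $J(c)$ of the coefficients, and minimize $J$ by stochastic gradient descent (SGD). A step needs only the residual at one independent copy of $\Y$. Their main result~\cite[Theorem~4.1]{WK} concerns uniformly elliptic $\kappa$, bounded Lipschitz monotone $f$, and PC functions with finite fourth moments. It states that
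\begin{equation}\label{eqn:WK}
\EE\{J(c_n)\}-\min J\le\frac{\nu}{n_0+n},
\end{equation}
where $n_0$ is an offset in the learning rate. The constant $\nu$ is built from the convexity, smoothness and noise constants of $J$ in Euclidean coordinates, all of which depend on the discretization. Thus~\eqref{eqn:WK} does not say how many samples are needed as the mesh is refined or the degree is raised. It also excludes log-normal fields and nonlinearities such as $u^3$.

Three lines of work bear on this question. The first changes the sampling law. Importance sampling improves the constants of SGD~\cite{NSW}. Gruhlke, Nouy and Trunschke~\cite{GNT} remove the dependence on the basis by combining natural gradients with Christoffel sampling, and Nobile, Raviola and Schaeffer~\cite{NRS} obtain rates beyond $1/n$ when the gradient is well approximated as a function of $\Y$. These results assume Lipschitz gradients and access to a tailored sampling law. For Hermite polynomials and Gaussian samples, the variance constant in~\cite{GNT} is infinite. Gradient methods on growing chaos spaces are studied in~\cite{CFGS,MP}.

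The second line is online learning. The Vovk--Azoury--Warmuth forecaster~\cite{Vovk,AW} shrinks a least squares prediction at points of high leverage; its unregularized form is analyzed in~\cite{GGHS,CQRZ}. Related second order methods for strongly convex losses of a linear predictor are due to Foster, Rakhlin and Sridharan~\cite{FRS} and Simchowitz~\cite{Sim}. Their bounds contain a logarithm and depend on the size of the features and of the comparator.

The third line, and the closest to our result, is distribution-free regression. For the scalar square loss, Forster and Warmuth~\cite{FW} and Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy~\cite{MVZ} obtain an excess risk of order $N/n$ with no condition on the features, by using predictors outside the linear class. Their proofs use observed values of the target and leave-one-out formulas for least squares. In~\eqref{eqn:PDE} the solution is not observed, the energy is not quadratic, and its curvature is a random operator.

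In this article we determine the best constant in a bound of the type~\eqref{eqn:WK}, up to an absolute factor. As in~\cite{WK}, each step uses one independent sample and one residual. The difference is that the expansion is multiplied by a scalar damping factor that depends on $\Y$, both when the residual is evaluated and in the output $\widehat u_n$, which is a randomly selected iterate. Suppose that the energy is $\mu$-strongly convex in $H_0^1(D)$, that the load has dual norm at most $\rho$, and that $L$, defined in~\eqref{eqn:constants}, bounds $\kappa$ and the growth of $f$. Theorem~\ref{thm:main} gives, for every $n$, every mesh, every basis and every law of $\Y$,
\begin{equation}\label{eqn:intro}
\EE\{E(\widehat u_n)\}-\inf J\le 4\Big(1+\frac L\mu\Big)\frac{\rho^2}{\mu}\,\frac{N+1}{n+1},
\end{equation}
where $E$ is the expected energy. The nonlinearity may have critical Sobolev growth and need not be Lipschitz. The theorem also allows random $\mu$, $L$ and $\rho$, and thereby covers log-normal coefficients with monotone $f$.

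Two lower bounds, proved for linear problems, atomless laws and orthonormal bases containing the constant function, complete the picture. First, no method based on $n$ independent samples can reduce the worst-case constant in~\eqref{eqn:intro} by a factor larger than $800$ (Theorem~\ref{thm:lower}). Second, one has to leave the PC space to attain it. If $L\ge3\mu$, every such method that returns a Hermite expansion of degree $p$ has a constant at least of order $4^pp^{-7/2}\rho^2/\mu$ (Theorem~\ref{thm:proper}). This applies in particular to the iteration in~\eqref{eqn:WK}.

Section~\ref{sec:model} lists the assumptions, and Section~\ref{sec:direct} derives the properties of the energy that we use. Section~\ref{sec:SGD} presents the algorithm and its convergence, in expectation and with high probability. Section~\ref{sec:examples} treats log-normal fields and proves the lower bounds.

\section{Model problem}\label{sec:model}
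Let $D\subset\RR^d$ be bounded and open. We equip $V=H_0^1(D)$ with the inner product $\ip vw=\int_D\nabla v\cdot\nabla w\,dx$ and its norm $\|\cdot\|$. Fix $r\in(2,\infty)$, with $r\le2d/(d-2)$ if $d\ge3$, and let $C_2$ and $C_r$ be the norms of the embeddings of $V$ into $L^2(D)$ and $L^r(D)$.

The input $\Y$ takes values in a measurable space $\Xi$, which need not be finite dimensional. The functions $\kappa$ and $f$ are jointly measurable, and $f$ is continuous in its second argument. All bounds in the next two assumptions are finite measurable functions of $y\in\Xi$, and they are available to the algorithm.

\begin{assumption}\label{assume:kappa}
For all $x$ and $y$, $0<\kappa_{\min}(y)\le\kappa(x,y)\le\kappa_{\max}(y)$.
\end{assumption}

\begin{assumption}\label{assume:f}
There are $\alpha,L_0,L_1\ge0$ and $\rho>0$ such that, for all $x,y$ and all $s,t\in\RR$,
\begin{gather*}
(f(x,s,y)-f(x,t,y))(s-t)\ge-\alpha(y)(s-t)^2,\\
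|f(x,s,y)-f(x,0,y)|\le L_0(y)|s|+L_1(y)|s|^{r-1},
\end{gather*}
and $f(\cdot,0,y)\in L^2(D)$ with $\|f(\cdot,0,y)\|_{V'}\le\rho(y)$. Moreover,
\[
\mu(y):=\kappa_{\min}(y)-C_2^2\alpha(y)>0 .
\]
\end{assumption}

From these we form the following functions of $y$:
\begin{equation}\label{eqn:constants}
\begin{gathered}
R=\frac{2\rho}{\mu},\qquad \ell=C_2^2(\alpha+L_0)+C_r^rL_1R^{r-2},\qquad L=\kappa_{\max}+\ell,\\
\Theta=\Big(1+\frac L\mu\Big)\frac{\rho^2}{\mu},\qquad
\Lambda=16\Big[\frac{\kappa_{\max}}{\mu}+\Big(1+\frac\ell\mu\Big)^2\Big]\frac{\rho^2}{\mu}.
\end{gathered}
\end{equation}
Note that $\Lambda\ge16\Theta\ge32\rho^2/\mu$. If $f$ does not depend on $u$, we may take $\ell=0$. Then $L/\mu$ is the contrast $\kappa_{\max}/\kappa_{\min}$ and $\Lambda=16\Theta$.

\begin{assumption}\label{assume:moment}
$\EE\{\Theta(\Y)\}<\infty$.
\end{assumption}

These three assumptions are in force throughout. As printed, the hypotheses of~\cite{WK} require $f$ to be bounded and $\partial_uf$ to have a positive lower bound on all of $\RR$, which cannot both hold. We read the second condition as $\partial_uf\ge0$. Their problems then satisfy our assumptions with constant bounds and $\alpha=L_1=0$.

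\section{Direct method and polynomial chaos expansion}\label{sec:direct}
\subsection{The energy and its minimizer}
Put $F(x,s,y)=\int_0^sf(x,t,y)\,dt$. For $v\in V$, the energy of one realization is
\[
e(v,y)=\int_D\frac12\kappa(x,y)|\nabla v|^2+F(x,v,y)\,dx .
\]
By the growth condition and the Sobolev embedding, $e(\cdot,y)$ is continuous and Gateaux differentiable on $V$. Its gradient $\nabla e(v,y)\in V$ is given by
\[
\ip{\nabla e(v,y)}{w}=\int_D\kappa\nabla v\cdot\nabla w+f(x,v,y)w\,dx .
\]
We omit $y$ when it is fixed, and write $\B(z,v)=e(z)-e(v)-\ip{\nabla e(v)}{z-v}$.

\begin{lemma}\label{lem:energy}
Fix $y$ and let $v,z\in V$.
\begin{enumerate}
\item[(i)] $\|\nabla e(0)\|\le\rho$ and $\B(z,v)\ge\frac\mu2\|z-v\|^2$.
\item[(ii)] If $\|v\|\le R$, then $P=\ip{\nabla e(v)-\nabla e(0)}{v}$ satisfies
\[
P\ge\mu\|v\|^2,\qquad\|\nabla e(v)-\nabla e(0)\|^2\le LP,
\]
and $R\|\nabla e(v)\|\le4\Theta$.
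\item[(iii)] If $\|v\|\le R$, then $\ip{\nabla e(v)}{z-v}^2\le\Lambda\,\B(z,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetric form $a_0(w,w')=\int_D\kappa\nabla w\cdot\nabla w'-\alpha ww'\,dx$ satisfies $\mu\|w\|^2\le a_0(w,w)\le\kappa_{\max}\|w\|^2$. Since $s\mapsto F(x,s)+\alpha s^2/2$ is convex,
\begin{equation}\label{eqn:bregman}
\B(z,v)\ge\tfrac12a_0(z-v,z-v).
\end{equation}
Together with the definition of $\rho$, this proves (i).

Let $\|v\|\le R$. Set $q(x)=\alpha+(f(x,v(x))-f(x,0))/v(x)$ where $v(x)\ne0$, and $q(x)=0$ elsewhere. Then $0\le q\le\alpha+L_0+L_1|v|^{r-2}$. By H\"older's inequality, $a_1(w,w')=\int_Dqww'\,dx$ satisfies $0\le a_1(w,w)\le\ell\|w\|^2$. We also have
\[
\ip{\nabla e(v)-\nabla e(0)}{w}=(a_0+a_1)(v,w).
\]
Hence $\mu\|v\|^2\le P\le L\|v\|^2$, and the Cauchy--Schwarz inequality for $a_0+a_1$ bounds the square of the last display by $PL\|w\|^2$. In particular $R\|\nabla e(v)\|\le R(\rho+LR)\le4\Theta$, and (ii) follows.

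Finally, we apply the Cauchy--Schwarz inequality to $a_0$ and $a_1$ separately and use~\eqref{eqn:bregman}:
\[
|\ip{\nabla e(v)}{z-v}|\le\Big(\sqrt{\kappa_{\max}}\,R+\frac{\rho+\ell R}{\sqrt\mu}\Big)\sqrt{2\B(z,v)} .
\]
Squaring and inserting $R=2\rho/\mu$ gives (iii).
\end{proof}

The lemma shows that $e(v)\ge-\rho^2/(2\mu)\ge-\Theta$ for all $v$, and that $e(v)\le\ip{\nabla e(v)}{v}\le4\Theta$ when $\|v\|\le R$. Thus
\[
E(v)=\EE\{e(v(\Y),\Y)\}\in(-\infty,\infty]
\]
is a well-defined convex functional on measurable maps $v:\Xi\to V$. If $v$ depends on samples, the expectation in $E(v)$ is over an independent copy of $\Y$ only.

For each $y$, the direct method gives a unique minimizer $u^*(y)$ of $e(\cdot,y)$, which is the weak solution of~\eqref{eqn:PDE}. It is measurable in $y$, being a pointwise limit of approximate minimizers chosen from a countable dense set. By Lemma~\ref{lem:energy}(i),
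\begin{equation}\label{eqn:error}
\tfrac12\EE\{\mu(\Y)\|v(\Y)-u^*(\Y)\|^2\}\le E(v)-E(u^*).
\end{equation}

\subsection{Polynomial chaos expansion}
Let $V_M\subset V$ be a subspace of dimension $M\ge1$. Let $S_N$ be spanned by measurable functions $\Psi_0,\dots,\Psi_N:\Xi\to\RR$, which we collect in a vector $\Psi$. Orthonormal polynomials are the main example, but we impose no orthogonality or integrability unless it is stated. For $c=(c^0,\dots,c^N)\in V_M^{N+1}$, put
\[
u_c(y)=\sum_{j=0}^Nc^j\Psi_j(y),\qquad J(c)=E(u_c),\qquad J^*=\inf_cJ(c).
\]
The Galerkin energy $J^*$ is finite because $J(0)=0$. It is the benchmark in~\eqref{eqn:WK}.

Let $g(v,y)$ be the orthogonal projection of $\nabla e(v,y)$ onto $V_M$. It is computed by assembling the residual at $y$ and solving one system with the discrete Dirichlet Laplacian. For $v,z\in V_M$, Lemma~\ref{lem:energy} remains true with $g$ in place of $\nabla e$.

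\section{Stochastic gradient descent for the semilinear problem}\label{sec:SGD}
\subsection{The damped second order SGD}
Let $\Y_1,\Y_2,\dots$ be independent copies of $\Y$, and write $\psi=\sqrt\mu\,\Psi$. We precondition with the matrices
\[
G_0=0,\qquad G_n=\sum_{k=1}^nk\,\psi(\Y_k)\psi(\Y_k)^\T ,
\]
and denote the pseudoinverse by $G_n^+$. The extent to which a point $y$ is unexplored before step $n$ is measured by
\[
\lambda_n(y)=\begin{cases}n\,\psi(y)^\T G_{n-1}^+\psi(y)&\text{if }\psi(y)\in\operatorname{range}G_{n-1},\\ \infty&\text{otherwise.}\end{cases}
\]
Given coefficients $c_n$ and a parameter $\gamma\in(0,1]$, the damped iterate is
\begin{equation}\label{eqn:damping}
v_n(y)=\chi_n(y)u_{c_n}(y),\qquad
\frac1{\chi_n(y)}=\max\Big\{1+\frac{2L(y)\lambda_n(y)}{\gamma\mu(y)},\ \frac{\|u_{c_n}(y)\|}{R(y)}\Big\}.
\end{equation}
Thus $\|v_n(y)\|\le R(y)$, and $v_n(y)=0$ if $\lambda_n(y)=\infty$. The main theorem uses $\gamma=1$; a smaller value is needed only in Section~\ref{subsec:confidence}.

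\begin{algorithm}[!ht]
\caption{Damped SGD}\label{alg:SGD}
\textbf{Input}: the number of steps $n$ and the parameter $\gamma$\\
\textbf{Output}: the approximation $\widehat u_n$
\begin{algorithmic}[1]
\State Set $c_1=0$ and $G_0=0$
\For{$k=1:n$}
\State Draw $\Y_k$ and compute $g_k=g(v_k(\Y_k),\Y_k)$, with $v_k$ from~\eqref{eqn:damping}
\State Set $w_k=u_{c_k}(\Y_k)-v_k(\Y_k)+g_k/(\gamma\mu(\Y_k))$
\State Set $G_k=G_{k-1}+k\,\psi(\Y_k)\psi(\Y_k)^\T$
\State Set $c_{k+1}^j=c_k^j-k\,\mu(\Y_k)\,\big(G_k^+\Psi(\Y_k)\big)_j\,w_k$ for $j=0,\dots,N$
\EndFor
\State Draw $\tau$ independently, with $\PP(\tau=k)=k/T_n$ for $1\le k\le n$, where $T_n=n(n+1)/2$
\State \Return $\widehat u_n=v_\tau$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:SGD} has learning rate $k/T_k=2/(k+1)$ and preconditioner $(G_k/T_k)^+$. Since $G_k^+$ admits rank-one updates, a step costs $\mathcal O(M(N+1)+(N+1)^2)$ operations beyond the evaluation of $\Psi$, of the bounds, of $g$ and of one norm. The index $\tau$ can be drawn in advance, so that only the pair $(c_\tau,G_{\tau-1})$ has to be kept.

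The Gram matrix preconditioner is that of recursive least squares and of~\cite{Sim}. Shrinking by leverage comes from~\cite{Vovk,AW,FW}, and the use of weights $k$ to avoid a logarithm comes from~\cite{LSB}. What is specific to~\eqref{eqn:damping} is that the shrinkage is amplified by $L/\mu$ and that the gradient is evaluated at the damped point. The energy gained by damping then cancels the quadratic gradient term in the usual analysis of SGD.

\subsection{Convergence of the damped SGD}
We abbreviate $\psi_k=\psi(\Y_k)$, and likewise $\mu_k$, $R_k$ and $\Theta_k$. Define the leverage $h_k=k\,\psi_k^\T G_k^+\psi_k$. With $\lambda=\lambda_k(\Y_k)$, we have
\begin{equation}\label{eqn:leverage}
h_k=\frac{\lambda}{1+\lambda}\in[0,1],
\end{equation}
where the quotient is $1$ for $\lambda=\infty$. Indeed, if $\lambda<\infty$, then $G_kG_{k-1}^+\psi_k=(1+\lambda)\psi_k$. Otherwise there is $\xi\in\ker G_{k-1}$ with $\psi_k^\T\xi=1$, and $G_k\xi=k\psi_k$. In both cases~\eqref{eqn:leverage} follows on multiplying by $\psi_k^\T G_k^+$.

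The convergence proof rests on three lemmas. The first expresses the cancellation just described.

\begin{lemma}\label{lem:step}
With $m=\gamma\mu_k$, every step satisfies
\[
\frac{\|g_k\|^2}{2m}-(1-h_k)\frac m2\|w_k\|^2\le\frac{\Theta_kh_k}{\gamma}.
\]
\end{lemma}

\begin{proof}
We evaluate all functions at $\Y_k$ and drop the index. If $\lambda=\infty$, then $h=1$ and $v=0$, so the left side is at most $\rho^2/(2m)\le\Theta/\gamma$.

Let $\lambda<\infty$, and put $t=1/\chi-1$ and $t_0=2L\lambda/m$. By~\eqref{eqn:damping} we have $t\ge t_0$, and $t>t_0$ only if $\|v\|=R$. Since $w=tv+g/m$ and $h=(1-h)\lambda$, the left side equals
\begin{equation}\label{eqn:bracket}
(1-h)\Big[\frac{\lambda\|g\|^2}{2m}-t\ip gv-\frac{mt^2}{2}\|v\|^2\Big].
\end{equation}
With $P$ as in Lemma~\ref{lem:energy}(ii),
\[
\|g\|^2\le2\rho^2+2LP,\qquad
\ip gv\ge P-\rho\|v\|\ge\frac P2-\frac\mu2\|v\|(R-\|v\|).
\]
The bracket in~\eqref{eqn:bracket} is therefore at most
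\[
\frac{\lambda\rho^2}{m}+(t_0-t)\frac P2+\frac{t\mu}{2}\|v\|(R-\|v\|).
\]
The middle term is nonpositive. The last term vanishes if $t>t_0$, and otherwise it is at most $t_0\mu R^2/8=\lambda L\rho^2/(m\mu)$. So the bracket is at most $\lambda\Theta/\gamma$, and $(1-h)\lambda=h$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:path}
Let $c\in V_M^{N+1}$ and $\zeta_k=v_k(\Y_k)-u_c(\Y_k)$. For every realization of the samples,
\[
\sum_{k=1}^nk\Big(\ip{g_k}{\zeta_k}-\frac{\gamma\mu_k}{2}\|\zeta_k\|^2\Big)\le\frac1\gamma\sum_{k=1}^nk\,\Theta_kh_k .
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi_k=\sum_{i,j=0}^N(G_k)_{ij}\ip{c_{k+1}^i-c^i}{c_{k+1}^j-c^j},
\]
so that $\Phi_k\ge0$ and $\Phi_0=0$. Let $z=u_{c_k}(\Y_k)-u_c(\Y_k)$. Inserting the updates of $G_k$ and $c_k$, and using $G_kG_k^+\Psi(\Y_k)=\Psi(\Y_k)$, we find
\begin{align*}
\Phi_k-\Phi_{k-1}&=k\mu_k\big(\|z\|^2-2\ip{z}{w_k}+h_k\|w_k\|^2\big)\\
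&=k\mu_k\big(\|z-w_k\|^2-(1-h_k)\|w_k\|^2\big).
\end{align*}
Now $z-w_k=\zeta_k-g_k/(\gamma\mu_k)$. Expanding the square and applying Lemma~\ref{lem:step} gives
\[
\frac\gamma2(\Phi_k-\Phi_{k-1})\le k\Big(\frac{\gamma\mu_k}{2}\|\zeta_k\|^2-\ip{g_k}{\zeta_k}+\frac{\Theta_kh_k}{\gamma}\Big).
\]
The claim follows by summation over $k$.
\end{proof}

\begin{lemma}\label{lem:leverage}
For every $n\ge1$, $\EE\{h_n\}\le2(N+1)/(n+1)$.
\end{lemma}

\begin{proof}
For $k\le n$, let $a_k=\EE\{\psi_k^\T G_n^+\psi_k\}\in[0,1]$. Fix $k<n$, and let $\widetilde G$ be obtained from $G_n$ by exchanging $\Y_k$ and $\Y_n$. Then
\[
G_n-\widetilde G=(n-k)(\psi_n\psi_n^\T-\psi_k\psi_k^\T).
\]
The two matrices have the same range and are positive definite on it. If $t_i>0$ are the eigenvalues of $G_n^+\widetilde G$ on this range, then
\[
\operatorname{tr}\big[(G_n^+-\widetilde G^+)(G_n-\widetilde G)\big]=\sum_i(2-t_i-t_i^{-1})\le0 .
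\]
The exchange preserves the law of the sample, so the left side has expectation $2(n-k)(a_n-a_k)$. Hence $a_n\le a_k$, and
\[
T_na_n\le\sum_{k=1}^nka_k=\EE\{\operatorname{tr}(G_n^+G_n)\}\le N+1 .
\]
Since $\EE\{h_n\}=na_n$, the proof is complete.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{assume:kappa}--\ref{assume:moment} hold, and let $\widehat u_n$ be the output of Algorithm~\ref{alg:SGD} with $\gamma=1$.
\begin{enumerate}
\item[(a)] For every $n\ge1$ and $s\in[1,\infty]$,
\[
\EE\{E(\widehat u_n)\}-J^*\le\|\Theta(\Y)\|_{L^s}\Big(\frac{4(N+1)}{n+1}\Big)^{1-1/s}.
\]
In particular, \eqref{eqn:intro} holds if $\mu$, $L$ and $\rho$ are constant.
\item[(b)] If $\EE\{(1+\Theta)|\psi|^2\}<\infty$ and $H=\EE\{\psi\psi^\T\}$ is invertible, then
\[
\limsup_{n\to\infty}\,n\big(\EE\{E(\widehat u_n)\}-J^*\big)\le4\,\EE\{\Theta\,\psi^\T H^{-1}\psi\}<\infty .
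\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J(c)<\infty$. By Lemma~\ref{lem:energy}(i),
\[
e(v_k(\Y_k),\Y_k)-e(u_c(\Y_k),\Y_k)\le\ip{g_k}{\zeta_k}-\frac{\mu_k}2\|\zeta_k\|^2 .
\]
The function $v_k$ is determined by $\Y_1,\dots,\Y_{k-1}$, so the left side has expectation $\EE\{E(v_k)\}-J(c)$. We multiply by $k/T_n$, sum, apply Lemma~\ref{lem:path}, take expectations and let $J(c)\to J^*$. This yields
\begin{equation}\label{eqn:master}
\EE\{E(\widehat u_n)\}-J^*\le\frac1{T_n}\sum_{k=1}^nk\,\EE\{\Theta_kh_k\}=\EE\{\Theta_\tau h_\tau\}.
\end{equation}
Here $\Theta_\tau$ has the law of $\Theta(\Y)$ and $0\le h_\tau\le1$. By Lemma~\ref{lem:leverage},
\begin{equation}\label{eqn:sum-leverage}
\sum_{k=1}^nk\,\EE\{h_k\}\le2(N+1)n,
\end{equation}
that is, $\EE\{h_\tau\}\le4(N+1)/(n+1)$. H\"older's inequality proves (a).

For (b), fix $\epsilon\in(0,1)$ and choose $t$ with $\EE\{\psi\psi^\T{\bf 1}_{|\psi|\le t}\}\succeq(1-\epsilon/2)H$. Apply Hoeffding's inequality to the entries of the correspondingly truncated sum. It shows that the event $G_{k-1}\succeq(1-\epsilon)T_{k-1}H$ fails with probability at most $Ce^{-k/C}$, for some $C$ independent of $k$. This event is independent of $\Y_k$. On it, for $k\ge2$,
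\[
h_k\le\lambda_k(\Y_k)\le\frac{2\,\psi_k^\T H^{-1}\psi_k}{(1-\epsilon)(k-1)},
\]
and off it we use $h_k\le1$. As $\epsilon$ is arbitrary,
\[
\limsup_{k\to\infty}k\,\EE\{\Theta_kh_k\}\le2\,\EE\{\Theta\,\psi^\T H^{-1}\psi\}.
\]
Inserting this in~\eqref{eqn:master} proves (b).
\end{proof}

\begin{remark}
We record three consequences.
\begin{enumerate}
\item The bound in (a) involves the discretization only through $N$, and the algorithm does not use the law of $\Y$. For bounded $\Theta$, the rate $1/n$ holds without any moment condition on the basis.
\item For constant $\mu$ and $\Theta$, \eqref{eqn:error} gives an estimate of the distance to the exact solution:
\[
\frac\mu2\EE\{\|\widehat u_n(\Y)-u^*(\Y)\|^2\}\le J^*-E(u^*)+\frac{4\Theta(N+1)}{n+1}.
\]
Hence $\widehat u_n\to u^*$ in mean square along any sequence of discretizations with $J^*\to E(u^*)$ and $N=o(n)$. No relation between $M$ and $n$ is needed.
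\item By convexity, the theorem also holds for the average $\bar v_n=T_n^{-1}\sum_{k=1}^nk\,v_k$.
\end{enumerate}
\end{remark}

\subsection{A bound with high probability}\label{subsec:confidence}
Since $\widehat u_n$ need not lie in $V_M\otimes S_N$, its excess energy can be negative. Markov's inequality therefore does not turn Theorem~\ref{thm:main} into a bound in probability. This obstacle is real already for least squares~\cite[Theorem~B]{MVZ}. We overcome it in two steps. First we take a small $\gamma$, so that the unused curvature absorbs the fluctuations; compare~\cite{HZC}. Then we combine independent runs, as in~\cite{Mehta}, by the multiplicative rule of~\cite{CMS} applied to linearized losses as in~\cite{Win}.

Assume that $\Theta\le\bar\Theta$ and $\Lambda\le\bar\Lambda$ for constants $\bar\Theta$ and $\bar\Lambda$. Given $\delta\in(0,1)$ and an integer $m\ge1$, let $j=\lceil\log_2(2/\delta)\rceil$. Make $j$ independent runs of Algorithm~\ref{alg:SGD}, each with $m$ steps and $\gamma=1/110$, and call their weighted averages $\bar v^1,\dots,\bar v^j$. Then take fresh samples $\Y'_1,\dots,\Y'_{jm}$, start from $\omega_{1,i}=1/j$, and set
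\[
z_k=\sum_{i=1}^j\omega_{k,i}\bar v^i,\qquad
t_{k,i}=\frac{\ip{g(z_k(\Y'_k),\Y'_k)}{z_k(\Y'_k)-\bar v^i(\Y'_k)}}{2\bar\Lambda},
\]
and $\omega_{k+1,i}=\omega_{k,i}(1+t_{k,i})$. The output is $\widetilde u=(jm)^{-1}\sum_{k=1}^{jm}z_k$.

\begin{theorem}\label{thm:confidence}
Let Assumptions~\ref{assume:kappa} and~\ref{assume:f} hold with $\Theta\le\bar\Theta$ and $\Lambda\le\bar\Lambda$. The above procedure uses $n=2jm$ samples and gradients, and with probability at least $1-\delta$,
\[
E(\widetilde u)-J^*\le\big(5280\,\bar\Theta(N+1)+128\,\bar\Lambda\big)\frac{\lceil\log_2(2/\delta)\rceil}{n}.
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound with $J(c)$ in place of $J^*$, for each $c$ with $J(c)<\infty$. The claim then follows along a sequence with $J(c)\downarrow J^*$. We write $\EE_k$ for the expectation conditional on everything drawn before the $k$-th sample of the stage under consideration.

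\emph{One run.} Let $\B_k=\B(u_c(\Y_k),v_k(\Y_k))$ at $y=\Y_k$, and let $b_k=\EE_k\{\B_k\}$. Lemma~\ref{lem:energy}(iii) gives $|\ip{g_k}{\zeta_k}|\le(\B_k+\bar\Lambda)/2$. Hence $\B_k\le2e(u_c(\Y_k),\Y_k)+2\bar\Theta+\bar\Lambda$, which is integrable. Let $I_k$ be the indicator of the event $\|u_c(\Y_k)\|\le2R_k$, and put
\[
Q_k=\frac{\mu_k}2\|\zeta_k\|^2,\qquad
\xi_k=\ip{g_k}{\zeta_k}-\gamma Q_kI_k,\qquad
U_k=\frac{\mu_k}2\|u_c(\Y_k)\|^2(1-I_k).
\]
We have $Q_k\le\B_k$ and $Q_kI_k\le9\mu_kR_k^2/2\le\bar\Lambda$. Therefore $\xi_k^2\le3\bar\Lambda\B_k$, and
\[
E(v_k)-J(c)=\EE_k\{\ip{g_k}{\zeta_k}\}-b_k\le\EE_k\{\xi_k\}-(1-\gamma)b_k .
\]
Since $\|v_k(\Y_k)\|\le R_k$, we also have $U_k/4\le Q_k(1-I_k)\le9U_k/4$. The variable $U_k$ is a fixed function of $\Y_k$, so $\EE\{U_1\}\le4b_k$ for all $k$. Lemma~\ref{lem:path} now gives
\begin{equation}\label{eqn:three}
\begin{split}
\sum_{k=1}^mk\big(E(v_k)-J(c)\big)\le{}&\frac{\bar\Theta}\gamma\sum_kkh_k+\frac{9\gamma}4\sum_kkU_k\\
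&+\sum_kk\big(\EE_k\{\xi_k\}-\xi_k\big)-(1-\gamma)\sum_kkb_k .
\end{split}
\end{equation}
By Markov's inequality and~\eqref{eqn:sum-leverage}, each of the bounds
\[
\sum_kkh_k\le12(N+1)m,\qquad\sum_kkU_k\le6T_m\EE\{U_1\}\le24\sum_kkb_k
\]
fails with probability at most $1/6$. For the third sum we use the Dubins--Savage inequality~\cite{DS}: if $X_k$ are square integrable martingale differences and $a,b>0$, then
\[
\PP\Big(\sum_{k\le m}X_k\ge a+b\sum_{k\le m}\EE_k\{X_k^2\}\Big)\le\frac1{1+ab}.
\]
Take $X_k=k(\EE_k\{\xi_k\}-\xi_k)$, for which $\EE_k\{X_k^2\}\le3\bar\Lambda m\,kb_k$, and choose $a=30\bar\Lambda m$ and $b=1/(6\bar\Lambda m)$. Outside an event of probability $1/6$, the third sum is then at most $30\bar\Lambda m+\frac12\sum_kkb_k$.

When all three bounds hold, the terms in $\sum_kkb_k$ cancel in~\eqref{eqn:three}, because $54\gamma+\frac12=1-\gamma$. By convexity, with probability at least $1/2$,
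\begin{equation}\label{eqn:one-run}
E(\bar v_m)-J(c)\le\frac{2640\,\bar\Theta(N+1)+60\,\bar\Lambda}{m}.
\end{equation}

\emph{Combination of the runs.} Let $\bar v^i$ be the run of least energy. It satisfies~\eqref{eqn:one-run} with probability at least $1-2^{-j}\ge1-\delta/2$. We now condition on all runs.

If $\omega_k$ is a probability vector, then $\|z_k\|\le R$. Lemma~\ref{lem:energy}(ii) and $\Lambda\ge16\Theta$ then give $|t_{k,l}|\le1/4$ for all $l$. Also $\sum_l\omega_{k,l}t_{k,l}=0$. By induction every $\omega_k$ is a probability vector, and hence $\prod_k(1+t_{k,i})\le j$. Using $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/4$ and Lemma~\ref{lem:energy}(iii), we obtain
\[
\EE_k\Big\{\frac1{1+t_{k,i}}\Big\}\le1-\frac{E(z_k)-E(\bar v^i)}{2\bar\Lambda}\le\exp\Big(-\frac{E(z_k)-E(\bar v^i)}{2\bar\Lambda}\Big).
\]
Consequently the product over $k$ of $(1+t_{k,i})^{-1}\exp\big((E(z_k)-E(\bar v^i))/(2\bar\Lambda)\big)$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta/2$,
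\[
\sum_{k=1}^{jm}\big(E(z_k)-E(\bar v^i)\big)\le2\bar\Lambda\log(2j/\delta)\le4\bar\Lambda j .
\]
Then $E(\widetilde u)\le E(\bar v^i)+4\bar\Lambda/m$. Adding~\eqref{eqn:one-run} and substituting $m=n/(2j)$ completes the proof.
\end{proof}

The function $\widetilde u$ is a convex combination of $n/2$ damped iterates, so it is more expensive to store and evaluate than $\widehat u_n$. We do not claim that its dependence on $\delta$ is optimal.

\section{Model problems and lower bounds}\label{sec:examples}
We first apply Theorem~\ref{thm:main} to a coefficient that is not uniformly elliptic. We then use linear problems to test the sharpness of~\eqref{eqn:intro}.

\subsection{Model semilinear problem with log-normal random field}
Let $\kappa=e^{Z}$, where $Z(\cdot,\Y)$ is a centered Gaussian field with continuous paths on $\bar D$. Put $X=\max_x|Z(x,\Y)|$ and $\sigma^2=\sup_x\EE\{Z(x,\Y)^2\}>0$, and take $\kappa_{\min}=e^{-X}$ and $\kappa_{\max}=e^X$.

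\begin{corollary}\label{cor:lognormal}
Let Assumption~\ref{assume:f} hold with $\alpha=0$ and constant $L_0$, $L_1$ and $\rho$. Put $q=\max\{3,r\}$, and let $\gamma=1$. If $\epsilon=4(N+1)/(n+1)<1$, then
\[
\EE\{E(\widehat u_n)\}-J^*\le C\,\epsilon\exp\Big(q\sigma\sqrt{2\log(1/\epsilon)}\Big),
\]
where $C$ does not depend on $n$, $V_M$, $N$ or $\Psi$. If $\Y$ is a standard Gaussian vector and $\Psi$ is a fixed Hermite basis, the left side is also at most $C'/n$, with $C'$ independent of $n$ and $V_M$.
\end{corollary}

\begin{proof}
By~\eqref{eqn:constants}, $\Theta\le C_0e^{qX}$. Gaussian concentration~\cite[Chapter~5]{BLM} gives $\EE\{X\}<\infty$ and $\EE\{e^{t(X-\EE X)}\}\le e^{t^2\sigma^2/2}$ for $t>0$. Thus
\[
\|\Theta\|_{L^s}\le C_0\exp\big(q\,\EE\{X\}+sq^2\sigma^2/2\big).
\]
The first claim is Theorem~\ref{thm:main}(a) with $s=1+\sqrt{2\log(1/\epsilon)}/(q\sigma)$. The second follows from the proof of part (b), since $\Theta$, $\mu$ and $|\Psi|$ have moments of all orders and the right side of~\eqref{eqn:master} does not involve $V_M$.
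\end{proof}

For instance, the corollary applies to $f=u^3-f_0(x)$ and $f=u^5-f_0(x)$ with $f_0\in L^2(D)$ and $d\le3$.

\subsection{Model linear problem: optimality of the constant}
For the rest of this section, the law $\PP_\Y$ of $\Y$ is atomless and $\Psi_0=1,\Psi_1,\dots,\Psi_N$ are orthonormal in $L^2(\PP_\Y)$. Fix constants $0<\mu\le L$ and $\rho>0$. Let $\mathcal P$ be the class of linear problems~\eqref{eqn:PDE} with
\[
\mu\le\kappa(x,y)\le L,\qquad f=f(x,y),\qquad f(\cdot,y)\in L^2(D),\qquad\|f(\cdot,y)\|_{V'}\le\rho .
\]
Each of them satisfies our assumptions with $\Theta=(1+L/\mu)\rho^2/\mu$.

An \emph{$n$-sample method} knows $\PP_\Y$, $\Psi$, $V_M$, $\mu$, $L$ and $\rho$. It observes independent copies $\Y_1,\dots,\Y_n$ of $\Y$ together with the entire functions $\kappa(\cdot,\Y_k)$ and $f(\cdot,\Y_k)$. It may be randomized, and it returns a map $\widehat u:\Xi\to V_M$, jointly measurable in $y$ and its inputs. Such a method may, for example, solve the equation exactly at every sample. Define
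\[
\mathcal R_n=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \big(\EE\{E(\widehat u)\}-J^*\big).
\]
Let $\mathcal R_n^{\rm ad}$ be the same quantity for methods that choose their $n$ points freely and adaptively. This includes every form of importance sampling.

\begin{theorem}\label{thm:lower}
For every $V_M$ and every basis as above,
\[
\frac{\Theta(N+1)}{200}\le\liminf_{n\to\infty}n\mathcal R_n\le\sup_{n\ge1}n\mathcal R_n\le4\Theta(N+1).
\]
If $|\Psi(\Y)|^2\le A(N+1)$ almost surely, then also
\[
\liminf_{n\to\infty}n\mathcal R_n^{\rm ad}\ge\frac{\Theta(N+1)}{200A}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. We prove the two lower bounds together, setting $A=1$ in the first case. Let $Q=L/\mu$.

\emph{Reduction to a scalar problem.} Choose $f_0\in C_c^\infty(D)$ with $\|f_0\|_{V'}=\rho$, and write $\int_Df_0v\,dx=\rho_M\ip\phi v$ for $v\in V_M$, where $\phi\in V_M$ is a unit vector. Since $C_c^\infty(D)$ is dense in $V'$, we can make $\rho_M$ arbitrarily close to $\rho$. Consider $\kappa=\mu a(y)$ and $f=-b(y)f_0(x)$, with $1\le a\le Q$ and $|b|\le1$. For $v\in V_M$ and $t=\mu\ip v\phi/\rho_M$,
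\begin{equation}\label{eqn:scalar}
e(v,y)\ge\frac{\rho_M^2}{\mu}\Big(\frac12a(y)t^2-b(y)t\Big),
\end{equation}
with equality for multiples of $\phi$. We may therefore work with real-valued $\widehat u$ and the energy $\frac12at^2-bt$, and multiply the resulting bound by $\rho^2/\mu$. As $Q\ge(1+Q)/2$, it suffices to prove the scalar lower bound $Q(N+1)/(100An)$ for large $n$.

\emph{A two-point law.} For $z\in[\frac23,\frac56]$, let $(a,b)$ equal $(Q,-1)$ with probability
\[
p(z)=\frac{1-z}{2+(Q-1)z},
\]
and $(1,1)$ otherwise. The mean of $a$ is $\bar a=(Q+1)/(2+(Q-1)z)$, and $1\le\bar a\le1/z\le3/2$. The mean of $b$ is $\bar az$, so the mean energy at $t$ is $\frac12\bar a((t-z)^2-z^2)$. The Fisher information about $z$ is
\begin{equation}\label{eqn:fisher}
\frac{p'(z)^2}{p(z)(1-p(z))}=\frac{\bar a^2}{(1-z)(1+Qz)}\le\frac1{Qz^3(1-z)}\le\frac{11}Q .
\end{equation}

\emph{A random problem.} Let $\widetilde\Psi$ be the conditional expectation of $\Psi$ on a finite partition into sets of positive probability, chosen so that $\EE\{|\Psi-\widetilde\Psi|^2\}\le(N+1)/1000$. Put $\eta^2=Q/(An)$. Let $\theta\in[-\eta,\eta]^{N+1}$ have independent coordinates with density $\eta^{-1}\cos^2(\pi t/(2\eta))$, whose Fisher information is $\pi^2/\eta^2$. For large $n$, the function $z_\theta=\frac34+\theta^\T\widetilde\Psi$ takes values in $[\frac23,\frac56]$.

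Refine the partition into finitely many cells of probability at most $\epsilon$. Given $\theta$, draw one pair $(a,b)$ for each cell, independently, from the two-point law with parameter $z_\theta$. Every outcome is a problem in $\mathcal P$, so it is enough to bound the average excess energy from below. In what follows, expectations include this randomness and an independent $\Y$.

\emph{Information in the observations.} The likelihood depends on $\theta$ through one Bernoulli factor for each distinct cell visited. The score is thus a sum of martingale differences. By~\eqref{eqn:fisher}, the information matrix $\mathcal I(\theta)$ satisfies
\[
\operatorname{tr}\mathcal I(\theta)\le\frac{11}Q\sum_{k=1}^n\EE\{|\widetilde\Psi(\Y_k)|^2\mid\theta\}\le\frac{11(N+1)}{\eta^2}.
\]
Here we used $\EE\{|\widetilde\Psi|^2\}\le N+1$ in the first case, and $|\widetilde\Psi|^2\le A(N+1)$ everywhere in the second. The van Trees inequality~\cite{GL} states that any estimator satisfies $\EE\{(\widehat\theta_i-\theta_i)^2\}\ge(\EE\{\mathcal I_{ii}(\theta)\}+\pi^2/\eta^2)^{-1}$. Summing and using the convexity of $t\mapsto1/t$, we get
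\begin{equation}\label{eqn:vantrees}
\EE\{|\widehat\theta-\theta|^2\}\ge\frac{(N+1)\eta^2}{11+\pi^2}\ge\frac{(N+1)\eta^2}{21}.
\end{equation}

\emph{From estimation to energy.} The visited cells have total probability at most $n\epsilon$. Let $u'$ equal $\frac34$ on them and $\widehat u$ elsewhere. Given $\theta$ and the observations, the pairs on the other cells keep their original laws. On the visited cells the energy is at least $-\frac12$. Hence
\[
\EE\{E(\widehat u)\}\ge\tfrac12\EE\{(u'-z_\theta)^2\}-\tfrac12\EE\{\bar az_\theta^2\}-n\epsilon .
\]
Let $\Delta=\EE\{(\theta^\T(\Psi-\widetilde\Psi))^2\}$. The coordinates of $\theta$ are independent and centered, so $\Delta\le(N+1)\eta^2/1000$. Testing $J$ with $\frac34+\theta^\T\Psi\in S_N$ gives
\[
\EE\{J^*\}\le\tfrac34\Delta-\tfrac12\EE\{\bar az_\theta^2\}.
\]
We may assume that $u'$ is square integrable, since otherwise the excess is infinite. Put $\widehat\theta=\int(u'-\frac34)\Psi\,d\PP_\Y$. By Bessel's inequality, $\EE\{|\widehat\theta-\theta|^2\}\le2\EE\{(u'-z_\theta)^2\}+2\Delta$. Combining these estimates with~\eqref{eqn:vantrees}, we obtain
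\[
\EE\{E(\widehat u)-J^*\}\ge\Big(\frac1{84}-\frac1{800}\Big)(N+1)\eta^2-n\epsilon .
\]
The numerical factor exceeds $1/100$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Model linear problem: the cost of a polynomial output}
Let $\mathcal R_n^{\rm pc}$ be defined like $\mathcal R_n$, but for methods whose output lies in $V_M\otimes S_N$. This class contains the SGD of~\cite{WK} with any learning rates, mini-batches or sampled Hessians, where $n$ counts all samples. Let $\Pi$ be the orthogonal projection of $L^2(\PP_\Y)$ onto $S_N$.

Lower bounds for estimators confined to a linear class are known in least squares when the law of the features is unknown~\cite{Shamir,MVZ}. When that law is known, a projection estimator attains the order $N/n$; see~\cite[Section~2]{MVZ}. In the next theorem the law is fixed and known, and the obstruction comes from the random diffusion coefficient.

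\begin{theorem}\label{thm:proper}
If $L\ge3\mu$, then
\begin{equation}\label{eqn:proper}
\liminf_{n\to\infty}n\mathcal R_n^{\rm pc}\ge\frac{\rho^2}{256\,\mu}\ \sup_{|b|\le1}\EE\{(\Pi b)(\Y)^4\},
\end{equation}
where $b$ ranges over measurable functions. In particular:
\begin{enumerate}
\item[(a)] if some $\Psi_j$ has an infinite fourth moment, then $n\mathcal R_n^{\rm pc}\to\infty$;
\item[(b)] if $\Y$ is standard Gaussian in $\RR^K$ and $S_N$ consists of the polynomials of total degree at most $p\ge1$, then
\[
\liminf_{n\to\infty}n\mathcal R_n^{\rm pc}\ge\frac{4^p}{10240\,p^{7/2}}\,\frac{\rho^2}{\mu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We again use the reduction~\eqref{eqn:scalar}. Fix $b$ with $|b|\le1$ and put $\beta=\EE\{b\Psi\}$, so that $|\beta|\le1$ and $\Pi b=\beta^\T\Psi$. Fix a simple function $s\ge0$ with $\EE\{s^2\}=1$, and let $W=\EE\{s\Psi\Psi^\T\}$.

Let $\theta=\pm\eta$ with equal probabilities, where $\eta=1/(2\sqrt n)$ and $n$ is so large that $\eta s<1$. Partition $\Xi$ into finitely many cells of probability at most $\epsilon$, on each of which $s$ is constant. Independently on each cell, set $a=3$ with probability $(1+\theta s)/2$, and $a=1$ otherwise. Given $\theta$, the mean of $J(c)$ is
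\[
\bar J_\theta(c)=\tfrac12c^\T(2I+\theta W)c-\beta^\T c,\qquad 2I+\theta W\succeq I .
\]
Its minimizer $c_\theta=(2I+\theta W)^{-1}\beta$ satisfies $|c_\theta|\le1$, and
\begin{equation}\label{eqn:separation}
n|c_\eta-c_{-\eta}|^2\to|W\beta|^2/16\qquad\text{as }n\to\infty .
\end{equation}

Let $\widehat c$ be the coefficient vector returned by a method. Let $\omega$ be the supremum of $\int_U|\Psi|^2d\PP_\Y$ over sets with $\PP_\Y(U)\le n\epsilon$. Then $\omega\to0$ as $\epsilon\to0$. Given $\theta$ and the observations, the mean of $a$ differs from $2+\theta s$ only on visited cells, and there by at most $2$. The conditional mean of $J(\widehat c)$ is therefore at least $\bar J_\theta(\widehat c)-\omega|\widehat c|^2$. Moreover, $\EE\{J^*\mid\theta\}\le\bar J_\theta(c_\theta)$ and $|\widehat c|^2\le2|\widehat c-c_\theta|^2+2$. For $\omega<1/4$ we conclude that
\begin{equation}\label{eqn:proper-excess}
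\EE\{J(\widehat c)-J^*\}\ge\big(\tfrac12-2\omega\big)\EE\{|\widehat c-c_\theta|^2\}-2\omega .
\end{equation}

By the chain rule, the Kullback--Leibler divergence between the two laws of the observations is at most
\[
n\,\EE\Big\{\eta s\log\frac{1+\eta s}{1-\eta s}\Big\}.
\]
This quantity does not depend on $\epsilon$ and tends to $1/2$. By Pinsker's inequality, the total variation distance is $\mathrm{TV}\le\frac12+o(1)$. Integrating the inequality $|\widehat c-c_\eta|^2+|\widehat c-c_{-\eta}|^2\ge\frac12|c_\eta-c_{-\eta}|^2$ against the minimum of the two laws gives
\[
\EE\{|\widehat c-c_\theta|^2\}\ge\tfrac14|c_\eta-c_{-\eta}|^2(1-\mathrm{TV}).
\]
We insert this in~\eqref{eqn:proper-excess}, let $\epsilon\to0$, and then let $n\to\infty$ using~\eqref{eqn:separation}. The resulting scalar lower bound is $|W\beta|^2/256$. Since $|W\beta|\ge\beta^\T W\beta=\EE\{s(\Pi b)^2\}$, taking the supremum over $s$ proves~\eqref{eqn:proper}.

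The projections of bounded functions form a dense subspace of the finite dimensional space $S_N$, hence all of it. This proves (a).

For (b), take $b=\operatorname{sign}(y_1)$, and let $q=2m+1$ be the largest odd integer not exceeding $p$. Then $\Pi b$ is a polynomial in $y_1$ of degree $q$. Let $\mathrm{He}_q$ be the monic Hermite polynomial, whose squared norm is $q!$. Integration by parts gives $\EE\{b\,\mathrm{He}_q\}=\sqrt{2/\pi}\,\mathrm{He}_{2m}(0)$, and $|\mathrm{He}_{2m}(0)|=(2m)!/(2^mm!)$. Recall that $\binom{2k}{k}\ge4^k/(2\sqrt k)$ for $k\ge1$. The top orthonormal coefficient $\beta_q$ of $\Pi b$ thus satisfies
\[
\beta_q^2=\frac{2}{\pi q}\binom{2m}{m}4^{-m}\ge\frac{2}{\pi q\sqrt{2q}} .
\]
Comparing leading coefficients, the orthonormal Hermite coefficient of degree $2q$ of $(\Pi b)^2$ is $\beta_q^2\sqrt{(2q)!}/q!$. Therefore
\[
\EE\{(\Pi b)^4\}\ge\beta_q^4\binom{2q}{q}\ge\frac{4^q}{\pi^2q^{7/2}}\ge\frac{4^p}{40\,p^{7/2}},
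\]
and (b) follows from~\eqref{eqn:proper}.
\end{proof}

For fixed $K$, the dimension $N+1=\binom{p+K}{K}$ is polynomial in $p$. In the Hermite setting with $L\ge3\mu$, damping thus replaces a constant that is necessarily exponential in the degree by a polynomial one. Part (a) shows that the fourth-moment hypothesis of~\cite{WK} cannot be dropped as long as the output is required to lie in $V_M\otimes S_N$.

\section*{Summary and Conclusion}
We have shown that a scalar damping factor makes SGD for strongly monotone semilinear problems insensitive to the mesh, the chaos basis and the law of the input. Under uniform bounds on the data, the expected excess energy is at most $4\Theta(N+1)/(n+1)$. For linear problems with an atomless law and an orthonormal chaos basis, this constant is optimal up to an absolute factor among all methods based on independent samples. For Hermite chaos and contrast at least three, such methods are exponentially worse in the degree if they must return a polynomial.

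The results have limits. The algorithm needs the bounds $\mu$, $L$ and $\rho$, and the guarantees concern a randomly selected or averaged iterate rather than the last one. The estimates are worst-case and do not exploit smoothness in $\Y$, so the methods of~\cite{GNT,NRS} can be faster on smooth problems when the sampling law can be chosen. Finally, convexity of the energy is essential to our argument. The examples in~\cite{WK} that combine $\sin u$ with a log-normal coefficient violate Assumption~\ref{assume:f} and are not covered.

\end{document}
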